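# Transfer Learning for High-dimensional Quantile Regression from Very Small Sources: A Sharp Threshold under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In transfer learning with $\ell_0$-sparse contrasts, each source coefficient vector differs from the target in at most $m$ of its $p$ coordinates, by arbitrary amounts. We ask how many sources are needed when each has only $n\ll m\log p$ observations. The target is an $s$-sparse quantile regression with $n_0$ observations and coefficient vector in the unit ball. The $K$ sources have Gaussian covariates with known covariances. Their errors are independent of the covariates, with unknown laws and a bounded moment of some positive order.

If $n\le m$, no number of sources lowers the minimax squared $\ell_2$-risk. If $n\ge m+1$, sufficiently many sources reduce it to $O(m\log(p)/n_0)$. When $n/m\to\infty$ and $n\log(s+n+n_0+\log p)=o(m\log p)$, the transition occurs at
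$$n\log K=(1+o(1))\,\big\lfloor (m+1)^2/2\big\rfloor\log p .$$
Below this threshold the risk is at least of order $\min(1,s/n_0)$. Above it, an exhaustive-search estimator built from products of convolution-smoothed quantile scores attains the optimal rate $m\log(p)/n_0$.

## 1 Introduction

Auxiliary data often come from many small units, such as users, clinics or devices. Each unit follows the target model except in a few coordinates of its own. A unit can locate $m$ deviating coordinates among $p$ from about $m\log p$ observations, and its data can then be corrected and pooled. With far fewer observations this is no longer possible in general. It is natural to ask whether the number of sources can make up for their size, and at what rate of exchange.

This paper determines that rate for Gaussian location-shift sources. The answer reflects a competition between two uses of a sparse contrast.

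- A source can spend $g$ coordinates on large shifts at random positions. With $n$ observations, these look like extra noise of size up to $p^{g/n}$.
- It can spend the other $m-g$ coordinates on making the moments of its coefficient vector, up to order $m-g$, unrelated to the target.

The target then first shows in moments of order $\ell=m+1-g$, and estimating these takes about $p^{2\ell g/n}$ sources. The worst case splits the coordinates evenly. We prove that no other arrangement of the contrasts is asymptotically harder.

**Comparison with earlier work and contributions**

Bastani (2021) studied an $\ell_0$-sparse contrast with one large source. Li et al. (2022) developed minimax theory for multi-source linear regression, and Tian & Feng (2023) treated generalized linear models. The $\ell_0$ result of Li et al. (2022, arXiv version) requires the average source to be at least of the size of the target. Huang et al. (2023) obtained optimal multitask rates by combining estimates fitted separately on each task. He et al. (2024) and Bai et al. (2024) allow covariate shift, with bounds that grow with the magnitude of the contrasts.

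For quantile regression, Zhang & Zhu (2022) and Qiao et al. (2024) combined transfer with convolution smoothing. The latter paper, which is our starting point, considers contrasts bounded only in $\ell_0$-norm. For $n\ge n_0\gtrsim s^2\log p$, it proves the squared error bound $s\log(p)/(n_0+Kn)+sm\log(p)/n_0$. To our knowledge, no existing result covers such contrasts when $n\ll m\log p$. Kong et al. (2020) trade the number of tasks against their size in a different model, a finite mixture of regressions. Chakraborty & Maity (2026) study the separate cost of not knowing which sources are close to the target.

In the model of the abstract, and in the ultra-high-dimensional regime $n\log(s+n+n_0+\log p)=o(m\log p)$, we prove the following.

1. The smallest useful source size is exactly $m+1$.
2. For all $n>m$, the critical number of sources satisfies $\log K\asymp m^2\log(p)/n$.
3. When $n/m\to\infty$, the upper and lower bounds agree in the leading constant. We also find this constant when the contrasts have $\ell_2$-norm at most $R$, provided $R$ is superpolynomial in $s,n,n_0$ and $\log p$.

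Several ingredients come from elsewhere. The scale $p^{g/n}$ is the information threshold of sparse regression (Wainwright, 2009; Reeves et al., 2019). Matching moments or characteristic functions is a standard route to lower bounds (Cai & Low, 2011; Kotekal & Gao, 2024). Projecting out unit-specific coefficients is classical for panels with a known support (Arellano & Bonhomme, 2012). Describing a union of subspaces by vanishing polynomials appears in Vidal et al. (2005). Correcting responses by a hard-thresholded contrast follows Qiao et al. (2024). The new step is that a source too small to estimate its contrast can still certify how many of its deviating coordinates lie outside a given set. A poorer correction then comes with a moment equation of lower degree.

We close the section with notation. Write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min(a,b)$. The standard normal density, in any dimension, is $\phi$, and $\Phi$ is the univariate distribution function. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Positive constants $c,C,\dots$ depend only on the model constants $(\tau,\alpha,A)$ introduced below.

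## 2 Methodology

### 2.1 Problem setup

Fix $\tau\in(0,1)$. We observe independent samples
$$y_i^{(k)}=(x_i^{(k)})^{\mathrm T}\omega^{(k)}+\epsilon_i^{(k)},\qquad \mathbb P(\epsilon_i^{(k)}\le0\mid x_i^{(k)})=\tau,\qquad k=0,\dots,K.$$
The target ($k=0$) has $n_0$ i.i.d. observations and $\omega^{(0)}=\beta^*$. Each source has $n$ i.i.d. observations and $\omega^{(k)}=\beta^*+\delta^{(k)}$. For $1\le m\le s$ and $R\in[1,\infty]$, the parameter space is
$$\Theta(s,m,R)=\Big\{\|\beta^*\|_0\le s,\ \|\beta^*\|_2\le1,\ \max_k\|\delta^{(k)}\|_0\le m,\ \max_k\|\delta^{(k)}\|_2\le R\Big\}.$$
The pure $\ell_0$ model has $R=\infty$. The procedures use the source covariances $\Sigma^{(k)}$ and the constants $\alpha,A$ of Section 3.

To collect lower-order factors, fix throughout an integer $N$ with
$$\max\{4s,\,n,\,n_0,\,\log p\}\le N\le p/2, \tag{1}$$
and let $\mathcal G=N^{-1}\mathbb Z\cap[-1,1]$.

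Both algorithms have two steps. The transferring step uses only the sources and returns a finite list $\mathcal B\subset\mathbb R^p$. The second step is common to both.

**Debiasing step.** Let $\mathcal C$ consist of $0$ and all vectors of $\ell_2$-norm at most 2 obtained from a member of $\mathcal B$ by overwriting at most $3m$ coordinates with values in $\mathcal G$. With $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$, return
$$\hat\beta\in\arg\min_{b\in\mathcal C}\ \sum_{i=1}^{n_0}\rho_\tau\big(y_i^{(0)}-(x_i^{(0)})^{\mathrm T}b\big). \tag{2}$$

### 2.2 The algorithm based on products of smoothed scores

Here $n\ge C_0m$ for a large constant $C_0$. Put
$$d=n-2m-2,\qquad r=\log R\wedge\frac{m\log p}{n},\qquad \eta=\exp\{-c_3m(r+\log N)\}.$$
For a family $\mathcal S$ of subsets of $[p]$, each of size at most $m$, define
$$M(\mathcal S)=N^{c_1}\big(|\mathcal S|\,\eta^{-1-1/\alpha}\big)^{1/d},\qquad \gamma(\mathcal S)=\frac{N^{-c_2}}{M(\mathcal S)\wedge R}.$$
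The constants $c_1,c_2,c_3$ are taken sufficiently large, in this order.

Consider one source and drop its superscript. Observations $m+2,\dots,n$ form its *fitting sample*. Call $\theta\in\mathbb Z^p$ *admissible* if
$$\prod_{i=m+2}^n\big(1+|y_i-x_i^{\mathrm T}\theta|\big)\le\Gamma:=\{(AN)^n/\eta\}^{1/\alpha}.$$
The source *fits* $\mathcal S$ if some admissible vector has its support in $\mathcal S$.

If the source fits $\mathcal S$ and $M(\mathcal S)<R$, take the first such vector in a fixed enumeration. Set to zero its entries of absolute value at most $M(\mathcal S)$, and call the result $\tilde\theta$. In all other cases let $\tilde\theta=0$.

Let $l=\rho_\tau*\phi$ be the convolution-smoothed check loss (Fernandes et al., 2021; Tan et al., 2022), so that $l'(u)=\tau-\Phi(-u)$ and $l''=\phi$. From the remaining observations $i\le m+1$, compute
$$G_i(\mathcal S)=\Sigma^{-1}x_i\,l'(y_i-x_i^{\mathrm T}\tilde\theta)\in\mathbb R^p,\qquad H_i(\mathcal S)=l''(y_i-x_i^{\mathrm T}\tilde\theta).$$

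We use the families $\mathcal S_0=\{S:|S|\le m\}$ and $\mathcal S_j=\{S:|S\cup\{j\}|\le m\}$ for $j\in[p]$. Split the sources into two halves, and write $\mathrm{Av}_1$ and $\mathrm{Av}_2$ for averages over them.

---

**Algorithm 1: Transfer by score products**

1. *Screening.* For each source in the first half, let $W_j=\mathbb 1(\text{it fits }\mathcal S_j)$. Compute
$$\hat U_j=\mathrm{Av}_1\{(1-W_j)G_{1j}(\mathcal S_0)\},\qquad \hat U_j'=\mathrm{Av}_1\{W_jG_{1j}(\mathcal S_j)G_{2j}(\mathcal S_j)\}.$$
Let $D=\{j:|\hat U_j|\ge\gamma(\mathcal S_0)/10\ \text{ or }\ \hat U'_j\ge\gamma(\mathcal S_j)^2/10\}$.

2. *Grouping.* For $\ell\in[m+1]$, let $\mathcal T_\ell=\{S\in\mathcal S_0:|S\setminus D|\le m+1-\ell\}$. The *order* of a source in the second half is the largest $\ell$ for which it fits $\mathcal T_\ell$, or 0 if there is none.

3. *Products.* For $T=\{j_1<\dots<j_t\}\subseteq D$ with $0\le t\le\ell$, and $b\in\mathbb R^T$, let
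$$\hat F_{\ell,T}(b)=\mathrm{Av}_2\Big\{\mathbb 1(\text{order}=\ell)\prod_{i\le t}(G_{ij_i}-b_{j_i}H_i)\prod_{t<i\le\ell}H_i\Big\},$$
where $G_i$ and $H_i$ are computed with $\mathcal T_\ell$.

4. *List.* For each $\ell$, each $T\subseteq D$ with $|T|<\ell$, and each $a\in[-1,1]^T$ with $\hat F_{\ell,T}(a)\ne0$, form a vector as follows. For $j\in D\setminus T$, its $j$th entry is the point of $\mathcal G$ nearest to
$$\hat F_{\ell,T\cup\{j\}}(a,0)\big/\hat F_{\ell,T}(a),$$
with ties broken downward. Its other entries are zero. Let $\mathcal B$ be the set of these vectors.

5. *Debiasing.* Return (2).

---

### 2.3 The algorithm with $m+1$ observations per source

Let $(X,y)$ be the first $m+1$ observations of a source. For $|S|=m$, choose a unit vector $v_S$, depending only on $X_S$, that is orthogonal to the columns of $X_S$. Put $\tilde x=X_{S^c}^{\mathrm T}v_S$ and $\tilde y=v_S^{\mathrm T}y$.

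Let $\varphi_S$ be the centered Gaussian density whose covariance is that of $x_{S^c}$ given $x_S$. For a multi-index $\nu$ on $S^c$, let $\mathcal H_\nu=(-1)^{|\nu|}\partial^\nu\varphi_S/\varphi_S$. Set $t_0=\{4A(m+1)\}^{-1/\alpha}$.

---

**Algorithm 2: Transfer by projection**

1. For all disjoint $S,T$ with $|S|=m$ and $|T|=m+1$, and all $\nu\in\{0,1,2\}^T$, let $\hat\mu_{S,\nu}$ be the average over sources of $\mathcal H_\nu(\tilde x)\,\mathrm{Re}\{(\mathrm it_0)^{-|\nu|}e^{\mathrm it_0\tilde y}\}$.
2. Define $\hat V_{S,T}(b)$ by expanding $\prod_{j\in T}(w_j-b_j)^2$ in $w$ and replacing each monomial $w^\nu$ by $\hat\mu_{S,\nu}$.
3. Let $\tilde b$ minimize $\max_{S,T}\hat V_{S,T}(b)$ over $\|b\|_0\le s$ and $\|b\|_2\le1$. Return (2) with $\mathcal B=\{\tilde b\}$.

---

## 3 Statistical theory

Fix $\alpha\in(0,1]$ and $A\ge1$.

**Assumption 3.1.** For $k=0,\dots,K$, $x^{(k)}\sim\mathcal N(0,\Sigma^{(k)})$, and the eigenvalues of $\Sigma^{(k)}$ lie in $[1/A,A]$. The matrices $\Sigma^{(1)},\dots,\Sigma^{(K)}$ are known.

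**Assumption 3.2.** For $k\ge1$, $\epsilon^{(k)}$ is independent of $x^{(k)}$ and $\mathbb E(1+|\epsilon^{(k)}|)^\alpha\le A$.

**Assumption 3.3.** The conditional density of $\epsilon^{(0)}$ given $x^{(0)}$ is at most $A$ everywhere and at least $1/A$ on $[-1,1]$.

The source error laws are unknown, may differ from one another, and need not have a mean when $\alpha<1$. The target errors may be heteroscedastic. We take $A$ large enough to include the *standard model*, in which all covariances equal $I_p$ and all errors are independent $\mathcal N(-\Phi^{-1}(\tau),1)$.

Define
$$\mathcal R(K)=\inf_{\hat\beta}\ \sup\ \mathbb E\|\hat\beta-\beta^*\|_2^2,$$
with the supremum over $\Theta(s,m,R)$ and all laws satisfying Assumptions 3.1–3.3. The critical value of $\log K$ will be
$$\Lambda=2\max_{1\le\ell\le m}\ \ell\,\Big\{\log R\wedge\frac{(m+1-\ell)\log p}{n}\Big\}. \tag{3}$$
Taking $\ell=\lceil m/2\rceil$ shows that $\Lambda\ge mr/2$. When $R=\infty$,
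$$\Lambda=\frac{\kappa_m\log p}{n},\qquad\kappa_m=\big\lfloor(m+1)^2/2\big\rfloor .$$
Condition (1) and Assumptions 3.1–3.3 are in force in all statements below.

### 3.1 Upper bounds

Say that $\mathcal B$ *captures* $\beta^*$ if there are $b\in\mathcal B$ and $J\subseteq[p]$ with $|J|\le3m$ and $\|(b-\beta^*)_{J^c}\|_2^2\le2s/N^2$.

**Proposition 3.1.** Let $\mathcal B$ be independent of the target sample, with $\log|\mathcal B|\lesssim m\log p$. If it captures $\beta^*$ with probability at least $1-2/p$, then (2) satisfies
$$\mathbb E\|\hat\beta-\beta^*\|_2^2\le C\,\frac{m\log p}{n_0}. \tag{4}$$

**Theorem 3.1.** There are constants $C_0$ and $C$ such that Algorithm 1 satisfies (4), uniformly over $\Theta(s,m,R)$, whenever $n\ge C_0m$ and
$$\log K\ge\Big(1+\frac{Cm}{n}\Big)\Lambda+Cm\log N .$$

**Theorem 3.2.** There is a constant $C$ such that Algorithm 2 satisfies (4), uniformly over $\Theta(s,m,\infty)$, whenever $n\ge m+1$ and $K\ge p^{2m}N^{Cm}$.

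### 3.2 Lower bounds

The next proposition makes the data of a source almost independent of the target coefficient.

**Proposition 3.2.** Consider the standard model with $n>m$. Let $\ell\in[m]$ and $g=m+1-\ell$, and suppose that
$$M\ge N^{11},\qquad (N^9M)^{n+6m}\le p^g .$$
For every $\beta$ in the unit ball supported in $[N]$, there is a prior on $\{\omega:\|\omega-\beta\|_0\le m,\ \|\omega-\beta\|_2\le2M\}$ such that the resulting marginal laws $\mathbb P_\beta$ of one source sample satisfy
$$H^2(\mathbb P_\beta,\mathbb P_0)\le N^{Cm}M^{-2\ell}.$$

**Theorem 3.3.** There are constants $c$ and $C$ such that the following hold.

(i) If $n\le m$ and $R=\infty$, then for every $K$,
$$\mathcal R(K)=\mathcal R(0)\ge c\{1\wedge s\log(p/s)/n_0\}.$$

(ii) If $n>m$, $K\ge1$ and $\log K\le\frac{n}{n+6m}\Lambda-Cm\log N$, then
$$\mathcal R(K)\ge c\{1\wedge s\log(N/s)/n_0\}.$$

(iii) For all $n$ and $K$, $\mathcal R(K)\ge c\{1\wedge m\log(p/m)/n_0\}$.

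Part (iii) is the usual bound for sparse contrasts (Li et al., 2022). It is included to show that (4) cannot be improved in the regime below when $m\log p\le n_0$.

### 3.3 The threshold

Along a sequence of problems, say that transfer *fails* if $\mathcal R(K)\gtrsim1\wedge(s/n_0)$, and that it *succeeds* if $\mathcal R(K)\lesssim m\log(p)/n_0$.

**Corollary 3.1.** Suppose that $n>m$ and $\log N=o(r)$. For $R=\infty$, the second condition reads $n\log N=o(m\log p)$.

(i) If $R=\infty$, transfer fails when $n\log K\le c\,m^2\log p$ and succeeds when $n\log K\ge Cm^2\log p$.

(ii) If $n/m\to\infty$, then for every fixed $\varepsilon>0$, transfer fails when $\log K\le(1-\varepsilon)\Lambda$ and succeeds when $\log K\ge(1+\varepsilon)\Lambda$.

Indeed, $m\log N=o(\Lambda)$, so the claims follow from Theorems 3.1 and 3.3(ii). Theorem 3.2 covers the range $m<n<C_0m$ in (i).

**Remark 3.1.** The two outcomes are distinct when $m\log p\ll s\le n_0$. For example, take $R=\infty$, $m\sim n_0^{0.1}$, $n=m^2$, $\log p\sim n_0^{0.2}$ and $s\sim n_0^{0.35}$. The threshold is then $K=p^{1/2+o(1)}$. Below it, the sources cannot improve on the rate $s/n_0$ that the target sample would give if the support were known.

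**Remark 3.2.** Let $n>m$ be fixed, $R=\infty$, and $s,n_0=p^{o(1)}$. Apply Theorem 3.3(ii) with $N$ a small power of $p$. For each fixed $a<\kappa_m/(n+6m)$, it shows that $K\le p^a$ sources leave the risk at the full target-only order $1\wedge s\log(p)/n_0$.

**Remark 3.3.** Infinite contrasts are not needed for the threshold. The least favorable ones have norm at most $p^{\lceil(m+1)/2\rceil/n}$. The lower bounds use only the standard model, so they also hold for linear regression and for every larger model class.

## 4 Conclusion

Under $\ell_0$-sparse contrasts and the assumptions above, a source becomes useful at exactly $m+1$ observations. Between that size and about $m\log(p)/\log N$, the size and number of sources trade off through $n\log K$. The critical value is asymptotically $\kappa_m\log p$ once $n\gg m$.

The results have three limitations. For bounded $n/m$, the critical value of $\log K$ is determined only up to a constant factor. The upper bounds assume known Gaussian source designs and source errors independent of the covariates, so they do not contain those of Qiao et al. (2024). Finally, the algorithms use exhaustive search and known tuning quantities, and no computational efficiency is claimed.

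## A Appendix: Proofs of the main results

### A.1 Technical lemmas

Since $N\ge4$, constant factors can be absorbed into powers of $N$. The lemmas are proved in Appendix B.

**Lemma A.1.** Fix $C_1\ge1$. Consider at most $p^{C_1m}$ averages, each of at least $K/3$ independent variables whose $L^q$-norms are at most $(N^{C_1}q)^{m+1}$ for all $q\ge2$. With probability at least $1-1/p$, all these averages are within $N^{Cm}K^{-1/2}$ of their means.

In the next two lemmas we consider one source in the setting of Section 2.2, with $d\ge n/2$. Let $\theta^*$ be the coordinatewise rounding of $\delta$ to $\mathbb Z^p$, so that $\mathrm{supp}\,\theta^*\subseteq\mathrm{supp}\,\delta$. Call the source *regular for* $\mathcal S$ if $\theta^*$ is admissible and every admissible $\theta$ with support in $\mathcal S$ satisfies $\|\theta-\delta\|_2\le M(\mathcal S)$.

**Lemma A.2.** For large $c_1$ and any fixed $\mathcal S$, a source is regular for $\mathcal S$ with probability at least $1-2\eta$.

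**Lemma A.3.** Put $\delta'=\delta-\tilde\theta$. Given the fitting sample, the pairs $(G_i,H_i)$, $i\le m+1$, are i.i.d. with conditional means
$$\mathbb EH_i=h\in(0,1],\qquad\mathbb EG_i=h(\beta^*+\delta'),\qquad|\mathbb EG_{ij}|\le\sqrt A .$$
If the source fits $\mathcal S$ and is regular for it, then $\mathrm{supp}\,\delta'\subseteq\mathrm{supp}\,\delta$. In that case, for large $c_2$, we also have $h\vartheta\ge\gamma(\mathcal S)$, where $\vartheta=1/(5N)$.

**Lemma A.4.** Let $\ell\in[m]$. For each $\beta$ in the unit ball of $\mathbb R^N$ there is a probability measure $\Pi_\beta$ on
$$\{u\in\mathbb R^N:\|u-\beta\|_0\le\ell-1,\ \|u\|_2\le N^6\}$$
whose moments of total degree less than $\ell$ do not depend on $\beta$.

**Lemma A.5.** Let $4s'\le p'\le p$. In the standard model, consider any randomized estimator that uses only the target sample. There is an $s'$-sparse $\beta^*$ in the unit ball, supported in $[p']$, such that
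$$\mathbb P\Big[\|\hat\beta-\beta^*\|_2^2\ge c_0\{1\wedge s'\log(p'/s')/n_0\}\Big]\ge c_0,$$
where $c_0>0$ is absolute.

### A.2 Proof of Proposition 3.1

Condition on $\mathcal B$. For $b\in\mathcal C$ put $v=b-\beta^*$, so that $\|v\|_2\le3$. Let $\hat Q(v)$ be the target average of $\rho_\tau(\epsilon_i-x_i^{\mathrm T}v)-\rho_\tau(\epsilon_i)$. Its mean is
$$Q(v)=\mathbb E\int_0^{x^{\mathrm T}v}\{F_{\epsilon|x}(u)-\tau\}\,du .$$
Assumptions 3.1 and 3.3 give
$$c\|v\|_2^2\le\frac1{2A}\mathbb E\{(x^{\mathrm T}v)^2\wedge1\}\le Q(v)\le\frac{A^2}2\|v\|_2^2 .$$

Each summand of $\hat Q(v)$ is bounded by $|x_i^{\mathrm T}v|$, so it has sub-Gaussian norm at most $C\|v\|_2$. Let $Z$ be the maximum of $|\hat Q(v)-Q(v)|/\|v\|_2$ over $b\in\mathcal C\setminus\{\beta^*\}$. Then
$$\mathbb EZ^2\le C\log(2|\mathcal C|)/n_0\le Cm\log(p)/n_0 .$$

If $\mathcal B$ captures $\beta^*$, overwrite the coordinates in $J$ by the grid points nearest to $\beta_j^*$. This gives a member of $\mathcal C$ whose error $v_0$ satisfies $\|v_0\|_2^2\le3s/N^2\le1/n_0$. The error $\hat v$ of the minimizer obeys
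$$c\|\hat v\|_2^2\le C\|v_0\|_2^2+Z(\|\hat v\|_2+\|v_0\|_2),$$
so $\|\hat v\|_2^2\le C(n_0^{-1}+Z^2)$. Failure to capture contributes at most $18/p\le18/n_0$ to the risk. ∎

### A.3 Proof of Theorem 3.1

Take $C_0$ so large that $d\ge n/2$ and $(m+1)(1+1/\alpha)\le d/2$.

**Step 1: accuracy of the statistics.** Each statistic is attached to a pair $(\mathcal S,\ell)$. The pairs are $(\mathcal S_0,1)$ for $\hat U_j$, $(\mathcal S_j,2)$ for $\hat U_j'$, and $(\mathcal T_\ell,\ell)$ for $\hat F_{\ell,T}$.

For $\hat U_j$ and $\hat U'_j$, call a source *good* if it is regular for $\mathcal S_0$ and $\mathcal S_j$. For $\hat F_{\ell,T}$, condition on the first half of the sources, which fixes $D$, and call a source good if it is regular for all of $\mathcal T_1,\dots,\mathcal T_{m+1}$. By Lemma A.2, a source is good with probability at least $1-2(m+1)\eta$.

Let $U_j$, $U_j'$ and $F_{\ell,T}(b)$ be the expectations of the three statistics after each summand is multiplied by the indicator that its source is good. For $b\in[-1,1]^T$, Lemma A.3 shows that this changes an expectation by at most $2(m+1)\eta(1+\sqrt A)^{m+1}$.

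Each summand has $L^q$-norm at most $(1+\sqrt{Aq})^{m+1}$. The centered $\hat F_{\ell,T}$ is multilinear in $b$, so its largest absolute value on the cube occurs at a vertex. Apply Lemma A.1 to each half. With probability at least $1-2/p$, the differences $\hat U_j-U_j$, $\hat U_j'-U_j'$ and $\hat F_{\ell,T}(b)-F_{\ell,T}(b)$ are all bounded in absolute value by
$$\Delta=N^{C_2m}(\eta+K^{-1/2}),$$
where $C_2$ does not depend on $c_3$. We work on this event.

We claim that
$$\Delta\le\frac{\gamma(\mathcal S)^\ell}{20(m+1)} \tag{5}$$
for every pair such that, for a given constant $C_3$,
$$\log|\mathcal S|\le(m+1-\ell)\log p+C_3m(r+\log N). \tag{6}$$

First consider the term in $\eta$. Since $|\mathcal S|\le(p+1)^m$, the definitions give, for every family,
$$(m+1)\log\frac1{\gamma(\mathcal S)}\le2m\{(c_1+c_2)\log N+4r\}+\frac12\log\frac1\eta . \tag{7}$$
For large $c_3$, this makes $N^{C_2m}\eta$ at most half the right side of (5).

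Next consider the term in $K$. Under (6), the inequality $n/d\le1+8m/n$ gives
$$\log\frac1{\gamma(\mathcal S)}\le\Big(1+\frac{8m}n\Big)\Big\{\log R\wedge\frac{(m+1-\ell)\log p}n\Big\}+C\Big(\frac{mr}n+\log N\Big).$$
Multiply by $2\ell$ and use (3) and $mr\le2\Lambda$. The term in braces vanishes for $\ell=m+1$, so in all cases
$$2\ell\log\{1/\gamma(\mathcal S)\}\le(1+Cm/n)\Lambda+Cm\log N .$$
The hypothesis on $K$, with a large enough constant, now gives (5).

The pairs $(\mathcal S_0,1)$ and $(\mathcal S_j,2)$ satisfy (6), since $|\mathcal S_j|\le2p^{m-1}$. In particular $\eta\le1/\{20(m+1)\}$, so each source is good with probability at least $0.9$.

**Step 2: screening.** Let $\pi_j$ be the fraction of sources in the first half with $\delta_j\ne0$. Then $\sum_j\pi_j\le m$.

A good source fits $\mathcal S_0$, and it fits $\mathcal S_j$ whenever $\delta_j\ne0$. Lemma A.3 therefore gives
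$$U_j=\beta_j^*\,\mathrm{Av}_1\mathbb E\{\mathbb 1_{\rm good}(1-W_j)h\},\qquad U_j'=\mathrm{Av}_1\mathbb E\{\mathbb 1_{\rm good}W_jh^2(\beta_j^*+\delta_j')^2\}.$$
Here $h$ and $\delta'$ refer to $\mathcal S_0$ in the first expression and to $\mathcal S_j$ in the second.

Suppose that $|\beta_j^*|\ge\vartheta$ and $\pi_j\le1/2$. The expected fraction of sources that are good and have $\delta_j=0$ is at least $2/5$. Splitting these according to $W_j$ shows that $|U_j|\ge\gamma(\mathcal S_0)/5$ or $U_j'\ge\gamma(\mathcal S_j)^2/5$. By (5), $j\in D$. Hence
$$\#\{j\notin D:|\beta_j^*|\ge\vartheta\}\le2m. \tag{8}$$

Suppose instead that $\beta_j^*=0$. Then $U_j=0$ and $U_j'\le A\pi_j$, so $j\in D$ forces $\pi_j\ge\gamma(\mathcal S_j)^2/(20A)$. All $\mathcal S_j$ with $j\ge1$ have the same size, so
$$|D|\le s+20Am/\gamma(\mathcal S_1)^2 .$$
By (7), $\log(|D|+1)\le C(r+\log N)$. Since $|\mathcal T_\ell|\le(|D|+1)^m(p+1)^{m+1-\ell}$, the pairs $(\mathcal T_\ell,\ell)$ satisfy (6) for a suitable $C_3$. Thus (5) holds for them too.

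**Step 3: one member of the list is accurate.** A good source in the second half fits $\mathcal T_\ell$ for $\ell=m+1-|\mathrm{supp}\,\delta\setminus D|$, because $\theta^*$ is admissible. Its order is at least this number. Hence a good source of order $\ell$ satisfies
$$|\mathrm{supp}\,\delta'\cap D|\le|\mathrm{supp}\,\delta\cap D|\le\ell-1. \tag{9}$$

Choose $\ell$ such that the expected fraction of good sources of order $\ell$ is at least $1/\{2(m+1)\}$. For $T\subseteq D$ with $|T|\le\ell$, Lemma A.3 gives
$$F_{\ell,T}(b)=\mathrm{Av}_2\,\mathbb E\Big\{\mathbb 1(\text{good, order }\ell)\,h^\ell\prod_{j\in T}(\beta_j^*+\delta_j'-b_j)\Big\}.$$
Put $\mu_T=F_{\ell,T}(\beta_T^*)$. By (9), $\mu_T=0$ when $|T|=\ell$. By Lemma A.3 and (5),
$$\vartheta^\ell\mu_\emptyset\ge\frac{\gamma(\mathcal T_\ell)^\ell}{2(m+1)}\ge10\Delta .$$

Let $T$ maximize $|\mu_T|\vartheta^{-|T|}$. Then $|T|<\ell$, and
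$$\vartheta|\mu_T|\ge10\Delta,\qquad|\mu_{T\cup\{j\}}|\le\vartheta|\mu_T|\quad\text{for all }j\in D\setminus T .$$
The formula for $F$ also gives
$$F_{\ell,T\cup\{j\}}(\beta_T^*,0)=\beta_j^*\mu_T+\mu_{T\cup\{j\}}.$$
Consequently
$$\left|\frac{\hat F_{\ell,T\cup\{j\}}(\beta_T^*,0)}{\hat F_{\ell,T}(\beta_T^*)}-\beta_j^*\right|\le\frac{\vartheta|\mu_T|+2\Delta}{|\mu_T|-\Delta}\le2\vartheta<\frac1{2N}.$$

Consider the member $b$ of $\mathcal B$ generated by $(\ell,T,\beta_T^*)$. Let $J$ be the union of $T$ and the set in (8), so $|J|\le3m$. Outside $J$, $b_j=0$ whenever $\beta_j^*=0$, and $|b_j-\beta_j^*|\le1/N$ otherwise. Thus $\mathcal B$ captures $\beta^*$.

**Step 4: the list is short.** We use Warren's bound in the form of Goldberg & Jerrum (1995): $L\ge t$ real polynomials of degree at most $m$ in $t\ge1$ variables realize at most $(8emL/t)^t$ sign vectors in $\{-1,0,1\}^L$.

Fix $(\ell,T)$. The rounded vector is determined by the signs of $\hat F_{\ell,T}(a)$ and of
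$$\hat F_{\ell,T\cup\{j\}}(a,0)-z\hat F_{\ell,T}(a),$$
where $j\in D\setminus T$ and $z$ runs over the $2N$ midpoints of consecutive grid points. These are at most $2Np+1$ polynomials of degree at most $m$ in at most $m$ variables. There are at most $(m+1)(p+1)^m$ pairs $(\ell,T)$. Hence $|\mathcal B|\le p^{Cm}$ for every data set, and Proposition 3.1 completes the proof. ∎

### A.4 Proof of Theorem 3.2

Fix a source and a set $S$. Write $X_{S^c}=X_SB+E$, where $E$ is independent of $X_S$ and has i.i.d. rows with density $\varphi_S$. Then $\tilde x=E^{\mathrm T}v_S$ has density $\varphi_S$ and is independent of $\tilde\epsilon=v_S^{\mathrm T}\epsilon$. Its covariance has eigenvalues in $[1/A,A]$, and
$$\tilde y=\tilde x^{\mathrm T}\omega_{S^c}+\tilde\epsilon .$$
Integration by parts gives $\mathbb E\{\mathcal H_\nu(\tilde x)e^{\mathrm it_0\tilde y}\}=(\mathrm it_0)^{|\nu|}\omega^\nu\,\mathbb Ee^{\mathrm it_0\tilde y}$. Therefore
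$$V_{S,T}(b):=\mathbb E\hat V_{S,T}(b)=\frac1K\sum_{k=1}^Kw_{k,S}\prod_{j\in T}(\omega_j^{(k)}-b_j)^2,$$
where
$$w_{k,S}=\mathbb E\cos(t_0\tilde\epsilon)\,\exp\{-t_0^2\,\mathrm{Var}(\tilde x^{\mathrm T}\omega^{(k)}_{S^c})/2\}.$$

We have $1-\cos u\le2|u|^\alpha$ and $\mathbb E|\tilde\epsilon|^\alpha\le(m+1)A$, so $\mathbb E\cos(t_0\tilde\epsilon)\ge1/2$. All weights are thus positive. If $S\supseteq\mathrm{supp}\,\delta^{(k)}$, then $\|\omega^{(k)}_{S^c}\|_2\le1$ and $w_{k,S}\ge1/4$. Also $V_{S,T}(\beta^*)=0$, because $|T|=m+1$.

The variable $\mathcal H_\nu(\tilde x)$ is a Wick product of $|\nu|\le2m+2$ Gaussian variables, each of variance at most $A$. Its second moment is at most $|\nu|!A^{|\nu|}$, and its $L^q$-norm is at most $(q-1)^{|\nu|/2}$ times its $L^2$-norm (Janson, 1997, Theorems 3.9 and 5.10). So Lemma A.1 applies to the $\hat\mu_{S,\nu}$. For $\|b\|_\infty\le1$, the coefficients in the expansion defining $\hat V$ have absolute sum at most $4^{m+1}$. With probability at least $1-1/p$, it follows that $|\hat V-V|\le N^{Cm}K^{-1/2}$ uniformly, and hence
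$$\max_{S,T}V_{S,T}(\tilde b)\le2N^{Cm}K^{-1/2}. \tag{10}$$

Suppose that $|\tilde b_j-\beta_j^*|>1/N$ on a set $J$ of size $2m+1$. Some $S$ of size $m$ contains the supports of at least $Kp^{-m}$ contrasts. Choose $T\subseteq J\setminus S$ of size $m+1$. Then
$$V_{S,T}(\tilde b)\ge\tfrac14\,p^{-m}N^{-2m-2}.$$
This contradicts (10) when the constant in the hypothesis on $K$ is large. So at most $2m$ coordinates have error above $1/N$. Since $\tilde b-\beta^*$ is $2s$-sparse, $\{\tilde b\}$ captures $\beta^*$, and Proposition 3.1 applies. ∎

### A.5 Proof of Proposition 3.2

The errors have a known mean, so we may take them to be $\mathcal N(0,1)$. Put
$$\lambda=2\ell\log M,\qquad a^2=M^2/g,\qquad\sigma^2=M^2+1,\qquad\sigma_0^2=(1+N^{-2})M^2 .$$
The hypotheses imply $\lambda\le N^2/3$, $\sigma\le\sigma_0$ and $p\ge N^3$.

**Step 1: the prior.** In $[p]\setminus[N]$, choose $g$ disjoint blocks. Each block consists of $N^2$ sub-blocks of size $L_1=\lfloor(p-N)/(gN^2)\rfloor\ge p/N^3$, so it has size $L=N^2L_1$. Then
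$$L^g\ge L_1^g\ge(N^6M)^{n+6m}. \tag{11}$$

On $[N]$, let $\omega$ equal $u\sim\Pi_\beta$ from Lemma A.4. Independently pick one uniform index $j_i$ from each block and set $\omega_{j_i}=a$. Set all other coordinates to zero. Then $\|\omega-\beta\|_0\le\ell-1+g=m$ and $\|\omega-\beta\|_2\le2M$.

Let $Z$ consist of the first $N$ columns of the $n\times p$ design $X$. The conditional density of the response vector is
$$f_\beta(y)=L^{-g}\sum_{j_1,\dots,j_g}\int\phi\Big(y-Zu-a\sum_{i=1}^gX_{j_i}\Big)\,d\Pi_\beta(u).$$
Let $q$ and $q_0$ be the densities of $\mathcal N(0,\sigma^2I_n)$ and $\mathcal N(0,\sigma_0^2I_n)$. For $\varrho=N^{-2g}/10$,
$$H^2(\mathbb P_\beta,\mathbb P_0)\le\frac1\varrho\,\mathbb E_X\!\int\frac{(f_\beta-f_0)^2}{q_0}+\mathbb P_\beta(f_\beta<\varrho q_0)+\mathbb P_0(f_0<\varrho q_0). \tag{12}$$
This follows by splitting the integral according to whether $f_\beta+f_0\ge\varrho q_0$.

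**Step 2: the first term of (12).** For $\zeta=\xi+\mathrm it\in\mathbb C^n$, write $\mathcal Lf(\zeta)=\int e^{\zeta^{\mathrm T}y}f(y)\,dy$. We have $e^{\|y\|^2/(2\sigma_0^2)}=\mathbb Ee^{2\xi^{\mathrm T}y}$ for $\xi\sim\mathcal N(0,I_n/(4\sigma_0^2))$. Plancherel's identity therefore gives
$$\int\frac{f^2}{q_0}=\Big(\frac{\sigma_0^2}\pi\Big)^n\iint e^{-2\sigma_0^2\|\xi\|^2}|\mathcal Lf(\xi+\mathrm it)|^2\,d\xi\,dt. \tag{13}$$

For $f=f_\beta-f_0$,
$$\mathcal Lf(\zeta)=e^{\zeta^{\mathrm T}\zeta/2}\cdot\int e^{\zeta^{\mathrm T}Zu}\,d(\Pi_\beta-\Pi_0)(u)\cdot\prod_{i=1}^g\Big(\frac1L\sum_{j\in\text{block }i}e^{a\zeta^{\mathrm T}X_j}\Big).$$
The factors are independent. The first has squared modulus $e^{\|\xi\|^2-\|t\|^2}$. Each block factor has second absolute moment at most
$$e^{a^2(\|\xi\|^2-\|t\|^2)}+L^{-1}e^{2a^2\|\xi\|^2}.$$

In the middle factor, the Taylor terms of degree below $\ell$ cancel by Lemma A.4. With $z=\zeta^{\mathrm T}Zu$, the remainder is at most $|z|^\ell\max(1,e^{\mathrm{Re}\,z})$. Since $\|u\|_2\le N^6$,
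$$\mathbb E|z|^{4\ell}\le(4\ell N^{12}\|\zeta\|^2)^{2\ell},\qquad\mathbb E\max(1,e^{4\mathrm{Re}\,z})\le2e^{8N^{12}\|\xi\|^2}.$$
By the Minkowski and Cauchy–Schwarz inequalities, the second absolute moment of the middle factor is at most
$$6(4\ell N^{12}\|\zeta\|^2)^\ell e^{4N^{12}\|\xi\|^2}.$$

Insert these bounds into (13) and expand the $g$th power. For $v,w>0$,
$$\iint e^{-v\|\xi\|^2-w\|t\|^2}\|\zeta\|^{2\ell}\,d\xi\,dt\le\pi^n(vw)^{-n/2}\{2n/(v\wedge w)\}^\ell .$$
Hence
$$\mathbb E_X\int\frac{f^2}{q_0}\le N^{Cm}\sum_{j=0}^g\binom gjL^{-j}\Big(\frac{\sigma_0^4}{v_jw_j}\Big)^{n/2}(v_j\wedge w_j)^{-\ell},$$
where
$$w_j=1+(g-j)a^2,\qquad v_j=2\sigma_0^2-1-4N^{12}-(g+j)a^2\ge M^2(1-j/g+N^{-2}).$$

For $j<g$, we have $v_j\wedge w_j\ge M^2(1-j/g)\ge M^2/g$. Convexity of $-\log(1-j/g)$ in $j$ gives $(1-j/g)^{-1}\le g^{2j/g}$. By (11), these terms sum to at most
$$2(g/M^2)^\ell(1+g^{2n/g}/L)^g\le2e(g/M^2)^\ell .$$
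The term $j=g$ is at most $2L^{-g}(NM)^n\le2M^{-2\ell}$, again by (11). So the first term of (12) is at most $N^{Cm}M^{-2\ell}$.

**Step 3: the density is rarely small.** Define the event
$$\mathcal E=\big\{\|Z\|_F^2\le3N^2,\ \ \|y\|^2\le\sigma^2(2n+3\lambda+1)\big\}.$$
Given $\omega$, the responses are i.i.d. centered normal with variance at most $\sigma^2+N^{12}$. Also $N^{12}(2n+3\lambda)\le\sigma^2$. The inequality $\mathbb P(\chi_\nu^2>2\nu+3\lambda)\le e^{-\lambda}$ (Laurent & Massart, 2000) thus gives $\mathbb P_\beta(\mathcal E^c)\le2e^{-\lambda}$.

Fix $(Z,y)\in\mathcal E$. Then $\|Zu\|\le N^8$ for all $\|u\|_2\le N^6$, and $\|y\|^2\le2N^2\sigma^2$. Since $\sigma\ge N^{11}$, the vector $v=y-Zu$ satisfies $\|v\|^2\le\|y\|^2+\sigma^2$. Using also $0\le1-\sigma^2/\sigma_0^2\le N^{-2}$, we obtain
$$\|v\|^2/\sigma^2\le2n+3\lambda+2,\qquad q(v)\ge e^{-3/2}q_0(y)\ge q_0(y)/5. \tag{14}$$

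Each variable $\phi(v-a\sum_iX_{j_i})$ has mean $q(v)$. Suppose two index vectors agree in exactly $j$ places, and put $\chi=(j/g)(1-\sigma^{-2})$. The expected product of their variables is the joint density at $(v,v)$ of two $\mathcal N(0,\sigma^2I_n)$ vectors with correlation $\chi$. Its ratio to $q(v)^2$ is
$$(1-\chi^2)^{-n/2}\exp\Big\{\frac{\chi}{1+\chi}\frac{\|v\|^2}{\sigma^2}\Big\}\le B^{j/g},\qquad B:=\sigma^ne^{2n+3\lambda+2}.$$
Here we used $1-\chi\ge\sigma^{-2j/g}$, which is the weighted arithmetic–geometric mean inequality. By (11),
$$B\le(2e^4M)^{n+6m}\le\{L_1/(10g)\}^g .$$

For $\iota\in[N^2]$, define $f_\beta^{[\iota]}$ like $f_\beta$, but using only the $\iota$th sub-block of each block. For fixed $u$, the average over these index vectors has variance at most
$$q(v)^2\{(1+B^{1/g}/L_1)^g-1\}\le q(v)^2/8 .$$
By Minkowski's inequality, the standard deviation of $f_\beta^{[\iota]}(y)$ is at most $8^{-1/2}$ times its mean. Chebyshev's inequality and (14) give $f_\beta^{[\iota]}(y)\ge q_0(y)/10$ with probability at least $1/2$.

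For fixed $(Z,y)$, these $N^2$ events are independent, and $f_\beta\ge N^{-2g}\max_\iota f_\beta^{[\iota]}$. Thus $f_\beta(y)<\varrho q_0(y)$ has probability at most $2^{-N^2}\le e^{-\lambda}$ over the columns outside $Z$. By Fubini's theorem,
$$\mathbb P_\beta(f_\beta<\varrho q_0)\le\mathbb P_\beta(\mathcal E^c)+\mathbb E_X\int\mathbb 1_{\mathcal E}\,\mathbb 1(f_\beta<\varrho q_0)\,q_0\le3e^{-\lambda}=3M^{-2\ell}.$$
The same bound holds for $\beta=0$. Substituting into (12) proves the proposition. ∎

### A.6 Proof of Theorem 3.3

**(i)** We may project any estimator onto the unit ball, so the loss is at most 4. Let the sources follow the standard model. Draw the contrasts independently, with $\delta_{[m]}\sim\mathcal N(0,M^2I_m)$ and other coordinates zero.

Given $X$, the response vector of a source is, up to a known shift,
$$\mathcal N\big(X\beta^*,\ I_n+M^2X_{[m]}X_{[m]}^{\mathrm T}\big).$$
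Its total variation distance from the law at $\beta^*=0$ is at most $1\wedge\|X\|_{\rm op}/\{M\sigma_n(X_{[m]})\}$. The $n$th singular value $\sigma_n(X_{[m]})$ is positive almost surely, because $n\le m$. By dominated convergence, the distance between the joint laws of all $K$ sources tends to zero as $M\to\infty$, uniformly in $\beta^*$.

Replacing the source data by an independent draw from the law at $\beta^*=0$ therefore changes the prior-averaged risk by $o(1)$. Averaging the estimator over that draw gives a target-only estimator whose risk is no larger. Hence $\mathcal R(K)\ge\mathcal R(0)$. The reverse inequality is immediate, and Lemma A.5 bounds $\mathcal R(0)$ from below.

**(ii)** Let $\ell$ attain the maximum in (3), put $g=m+1-\ell$, and define $M$ by
$$\log(N^9M)=\frac n{n+6m}\Big(\log R\wedge\frac{g\log p}n\Big).$$
Then $2M\le R$ and $(N^9M)^{n+6m}\le p^g$. The hypothesis gives $M^{2\ell}\ge KN^{(C-18)m}$, so $M\ge N^{11}$ once $C\ge40$.

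Draw the source coefficients independently from the prior of Proposition 3.2. For large $C$, and every $\beta$ in the unit ball supported in $[N]$,
$$\mathrm{TV}(\mathbb P_\beta^{\otimes K},\mathbb P_0^{\otimes K})\le\{KH^2(\mathbb P_\beta,\mathbb P_0)\}^{1/2}\le c_0/2 .$$
An estimator supplied with source data from $\mathbb P_0^{\otimes K}$ is a randomized target-only estimator. Apply Lemma A.5 with $(s',p')=(s,N)$. Under the actual source law, the same error event has probability at least $c_0/2$. The maximum risk is at least the prior average, which proves the claim.

**(iii)** Take $\beta^*$ to be $m$-sparse and $\omega^{(k)}=0$ for all $k\ge1$. The source data then do not depend on $\beta^*$. Apply Lemma A.5 with $(s',p')=(m,p)$. ∎

## B Proofs of the lemmas

### B.1 Proof of Lemma A.1

By symmetrization and the Khintchine and Minkowski inequalities, each centered average has $L^q$-norm at most $2\sqrt{3q/K}\,(N^{C_1}q)^{m+1}$. It exceeds $e$ times this bound with probability at most $e^{-q}$. Take $q=(C_1m+1)\log p$, which lies in $[2,(C_1+1)N^2]$, and apply a union bound. ∎

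### B.2 Proof of Lemma A.2

Let $n_1=n-m-1$. Since $\|\beta^*+\delta-\theta^*\|_2\le1+\sqrt m/2$,
$$\mathbb E(1+|y-x^{\mathrm T}\theta^*|)^\alpha\le A+\sqrt A(1+\sqrt m/2)\le AN .$$
By Markov's inequality, $\theta^*$ fails to be admissible with probability at most $(AN)^{n_1}\Gamma^{-\alpha}\le\eta$.

Now fix $\theta$ with $\varsigma=\|\theta-\delta\|_2\ge2$. The residual $e=y-x^{\mathrm T}\theta$ is the sum of $\epsilon$ and an independent normal variable with standard deviation at least $\varsigma/(2\sqrt A)$. So $\mathbb P(|e|\le z)\le2\sqrt Az/\varsigma$ for all $z>0$. For $b=1-1/n_1$, this implies $\mathbb E|e|^{-b}\le n_1(2\sqrt A/\varsigma)^b$. Markov's inequality gives
$$\mathbb P(\theta\text{ is admissible})\le\Gamma\,n_1^{n_1}(2\sqrt A/\varsigma)^{n_1-1}.$$

Put $M=M(\mathcal S)\ge2$. For a given support, at most $(5\cdot2^iM)^m$ integer vectors satisfy $2^iM<\|\theta-\delta\|_2\le2^{i+1}M$. Sum over $i\ge0$ and over supports, using $n_1-1-m=d\ge1$. An admissible vector with support in $\mathcal S$ and distance above $M$ from $\delta$ exists with probability at most
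$$|\mathcal S|\,N^{Cn}\eta^{-1/\alpha}M^{-d}=\eta N^{Cn-c_1d}.$$
This is at most $\eta$ for $c_1\ge2C$. ∎

### B.3 Proof of Lemma A.3

Given the fitting sample, the corrected response is $x^{\mathrm T}v+\epsilon$ with $v=\beta^*+\delta'$ fixed. Gaussian integration by parts (Stein, 1981), applied conditionally on $\epsilon$, gives
$$\mathbb E\{\Sigma^{-1}x\,l'(x^{\mathrm T}v+\epsilon)\}=v\,\mathbb El''(x^{\mathrm T}v+\epsilon)=hv .$$
The bound $|\mathbb EG_{ij}|\le\sqrt A$ follows from $|l'|\le1$.

Suppose that the source fits $\mathcal S$ and is regular for it, and write $M=M(\mathcal S)$. If $M\ge R$, then $\delta'=\delta$. Otherwise the selected $\theta$ has $\|\theta-\delta\|_2\le M$. Every entry of $\theta$ outside $\mathrm{supp}\,\delta$ is then thresholded to zero, and $\|\theta-\tilde\theta\|_2\le\sqrt mM$. In both cases $\mathrm{supp}\,\delta'\subseteq\mathrm{supp}\,\delta$ and $\|\delta'\|_2\le2\sqrt m(M\wedge R)$.

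Let $\varsigma^2=1+v^{\mathrm T}\Sigma v$ and $z_0=(2A)^{1/\alpha}$. Since $\mathbb P(|\epsilon|\le z_0)\ge1/2$,
$$h=\mathbb E\{\varsigma^{-1}\phi(\epsilon/\varsigma)\}\ge\frac{\phi(z_0)}{2\varsigma}\ge\frac c{\sqrt m\,(M\wedge R)} .$$
This gives $h\vartheta\ge\gamma(\mathcal S)$ for large $c_2$. ∎

### B.4 Proof of Lemma A.4

We first match moments in one coordinate. Let $P_i$ be the Legendre polynomials, for which $|P_i|\le1$ and $|P_i'|\le i^2$ on $[-1,1]$. Put $B=N^5$. For $|z|\le1$, let $\nu_z$ have the following density on $[-B,B]$:
$$\frac1{2B}\Big[1+(N-1)\sum_{i=1}^{\ell-1}(2i+1)\{P_i(0)-P_i(z/B)\}P_i(u/B)\Big].$$
The perturbation is at most $3Nm^4/B\le1$ in absolute value and integrates to zero, so this is a probability density. By orthogonality, for $1\le i<\ell$,
$$\Big(1-\frac1N\Big)P_i(z/B)+\frac1N\int P_i(u/B)\,d\nu_z(u)=\Big(1-\frac1N\Big)P_i(0).$$
Consider a variable that equals $z$ with probability $1-1/N$ and is otherwise drawn from $\nu_z$. Its moments of order below $\ell$ therefore do not depend on $z$.

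Next we choose which coordinates to redraw, by truncated inclusion–exclusion. For $U\subseteq[N]$ with $|U|<\ell$, let
$$w(U)=\sum_{W\supseteq U,\ |W|<\ell}(-1)^{|W\setminus U|}N^{-|W|}=N^{-|U|}\sum_{i=0}^{\ell-1-|U|}\binom{N-|U|}i(-1/N)^i .$$
The terms of the last sum alternate in sign and do not increase in absolute value, so $w(U)\ge0$. Interchanging sums gives
$$\sum_{U\supseteq V}w(U)=N^{-|V|}\qquad\text{for }|V|<\ell .$$
Thus $w$ is a probability distribution, and under it any $\ell-1$ membership indicators are independent Bernoulli$(1/N)$ variables.

Draw $U\sim w$. Given $U$, draw $u_j\sim\nu_{\beta_j}$ independently for $j\in U$, and set $u_j=\beta_j$ otherwise. Then $\|u-\beta\|_0\le\ell-1$ and $\|u\|_2\le1+\sqrt mB\le N^6$. A monomial of degree below $\ell$ involves at most $\ell-1$ coordinates. Its expectation factors into the one-dimensional moments above, which do not depend on $\beta$. ∎

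### B.5 Proof of Lemma A.5

This is the usual Fano bound. Since $p'\ge4s'$, there are at least $\max\{4,\exp(cs'\log(p'/s'))\}$ binary vectors in $\mathbb R^{p'}$ of weight $s'$ with pairwise Hamming distance at least $s'/2$. The first count comes from disjoint supports, and the second from Massart (2007, Lemma 4.10).

Scale these vectors to have squared norm $\varsigma^2=c'\{1\wedge s'\log(p'/s')/n_0\}$. Their squared distances are at least $\varsigma^2/2$. The Kullback–Leibler divergence between any two of the target laws is $n_0\|\beta-\beta'\|_2^2/2\le n_0\varsigma^2$. For small $c'$, this is at most one tenth of the logarithm of the number of alternatives. Fano's inequality (Tsybakov, 2009, Theorem 2.5) proves the claim. ∎
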